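# Joint Sink Mobility and Routing for Maximum Lifetime: Short Proofs of Hardness and Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moving the sinks of a wireless sensor network can prolong its life, but finding the best movements and routes is difficult. The headline result of Luo and Hubaux is that this problem is NP-hard when the number of sinks is part of the input. We prove this result, for identical nodes on a unit disk graph and arbitrarily many sink movements, by duplicating vertices and counting transmissions. Neither the equivalence of separation and optimization nor the p-median problem is needed. We also prove their max-lifetime min-potential ratio theorem, which concerns networks without link capacities, by a short multiplicative-weights argument that does not invoke linear programming duality. The same argument gives their approximation guarantees for one sink and, given a placement oracle, for several. Finally, we show that moving sinks strictly outlive static ones in such networks when sinks are confined to the nodes and reachability is symmetric.

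**Index Terms**—Duality, lifetime, NP-hardness, routing, sink mobility, wireless sensor networks (WSNs).

## I. INTRODUCTION

In a wireless sensor network (WSN), the nodes next to a sink relay the traffic of the others and tend to die first. Relocating the sinks from time to time spreads this burden. Luo and Hubaux [1] formalized the resulting *maximizing network lifetime* (MNL) problem, in which sink locations, pause times and routes are chosen together. Their leading result is that MNL is NP-hard [1, Prop. 1]. Their structural result is a min-max formula for the optimal lifetime [1, Thm. 1].

A hardness proof has to deal with the very feature that makes mobility useful. A node that is overloaded under one placement of the sinks may rest under another, so a mixture of bad placements can be a good schedule. Luo and Hubaux give two arguments. The first reduces DOMINATING SET to schedules with a single placement, and it does not survive mixing (see Section V). The second allows mixing, but it passes through the dual linear program, the equivalence of separation and optimization, and the hardness of p-median.

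Our observation is that mobility redistributes energy consumption but cannot bring its *total* below that of the cheapest placement. With $m$ sinks, we replace each vertex of a DOMINATING SET instance by $m+1$ copies. The sinks then save $m$ transmissions per unit of time, while one undominated vertex costs $m+1$ extra transmissions. This comparison is the whole proof.

The contributions are as follows.

- We prove NP-hardness by a direct reduction, for identical nodes on a unit disk graph, any fixed reception energy, and a number of sinks given in the input (Theorem 1).
- For networks without link capacities, we derive the min-max formula and the oracle-based approximation guarantee from one calculation (Theorem 2). The technique here is known; we only shorten the derivation.
- We deduce that mobility strictly helps in such networks if sinks stay on the nodes and reachability is symmetric (Proposition 1).

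The only external theorem used is the NP-completeness of DOMINATING SET on grid graphs.

Section II reviews earlier work. Sections III and IV fix the model and the problem. Section V proves hardness, Section VI treats duality and approximation, and Section VII concludes.

## II. RELATED WORK

### A. Hardness of Placing and Moving Sinks

The idea of encoding domination by one-hop delivery comes from [1], which credits a similar reduction for static base stations to Bogdanov *et al.* [2]. The argument for mobile sinks in [1, App. A] relies on optimization with arbitrary objective vectors. These vectors are the energy reserves, so that argument, as it stands, concerns freely chosen reserves rather than identical nodes.

Luo and Xiang [3] place the problem in a broader optimization framework. NP-hardness has also been shown for other models: by Liang and Luo [4] with bounds on travel distance and hop count, and by Zhang *et al.* [5] with base stations that consume energy themselves. Our account of [3]–[5] rests on their abstracts. Ben-Ameur *et al.* [6] reduce DOMINATING SET to the choice of a distribution over robot placements, with coverage as the objective.

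Duplicating vertices is a standard device in reductions. We know of no earlier proof that combines it with an energy count to handle mobile sinks.

### B. Multiplicative Weights

The algorithm in [1] adapts that of Garg and Könemann [7], and its analysis appeals to strong duality. Section VI uses the same step and update rules. The potential analysis follows [7] and Young [8]. Proving a minimax equality by running such an algorithm is also a known idea; see Freund and Schapire [9].

## III. SYSTEM MODEL

The network is a digraph on a finite set $\Lambda$ of locations. It contains the set $\mathcal V$ of $n$ sensor nodes, and only nodes have outgoing links. There are $m$ sinks, with $1\le m<n$. The case $\Lambda=\mathcal V$ is called *on-graph* mobility. The assumptions are those of [1].

- **A)** At any moment the sinks occupy a *layout*, that is, a set of $m$ locations. Changing the layout takes no time.
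- **B)** Node $i$ has an energy reserve $E_i>0$ and generates data at rate $\lambda_i>0$.
- **C)** Node $i$ spends $e_i^{\rm tx}>0$ to transmit a unit of data and $e^{\rm rx}\ge0$ to receive one.
- **D)** A node that hosts a sink spends nothing, and its data are collected on the spot. Every other node sends its data to the sinks along directed paths, possibly splitting them.

As in the duality theorem and algorithms of [1], links have no capacity bounds. The hardness proof also works with such bounds.

## IV. PROBLEM FORMULATION

A *schedule* is a finite sequence of *epochs*. Epoch $k$ has a layout $L_k$ and a duration $t_k\ge0$. During it, each node $i\notin L_k$ sends $\lambda_it_k$ units of data along simple paths that stop at the first sink they meet. Let $u_i$ be the energy that node $i$ spends over the whole schedule. The MNL problem is

$$
\text{maximize }\sum_k t_k\qquad\text{subject to } u_i\le E_i\quad\forall i\in\mathcal V. \tag{1}
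$$

We call $\sum_k t_k$ the *lifetime* of the schedule and write $T$ for the optimum.

This is the path-flow form of [1]. It is equivalent to the arc-flow form, since a flow splits into paths and cycles and discarding the cycles costs no energy. The maximum exists: merging epochs with the same layout leaves finitely many variables, and they range over a compact set because $m<n$ forces some node to transmit in every epoch. The same holds when the layout is fixed.

## V. HARDNESS OF THE PROBLEM

The *mobile sink positioning* (MSP) problem is the following special case of MNL.

**INSTANCE:** A unit disk graph on $\mathcal V=\Lambda$, that is, points in the plane that are linked whenever they lie within a common radio range; a number $m<n$ of sinks; values $e^{\rm tx},E,\lambda$ shared by all nodes; and a target $t$.

**QUESTION:** Is $T\ge t$?

(The instance in [1] is written with one constant link cost. We apply that cost to pairs within range, as the unit disk graph in the proof there requires. Applying it to all pairs would make the problem trivial.)

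A *grid graph* is a finite set of integer points in the plane, two of which are adjacent when their distance is 1. Clark, Colbourn and Johnson [10] proved the following problem NP-complete: given a grid graph $H$ and an integer $m$, is there a set of at most $m$ vertices that contains or is adjacent to every vertex of $H$? Such a set is called *dominating*. We may assume $1\le m<|V(H)|$.

**Theorem 1** ([1, Prop. 1]): *For every fixed $e^{\rm rx}\ge0$, MSP is NP-hard, even with $e^{\rm tx}=E=\lambda=t=1$. Hence MNL is NP-hard.*

*Proof:* Given $(H,m)$, replace each vertex $v$ by a *group* of $m+1$ nodes, placed at $v+\big(\tfrac{j}{10(m+1)},0\big)$ for $j=0,\dots,m$. Take radio range $1.2$ and $m$ sinks. The offsets change distances by less than $0.1$, and $\sqrt2-0.1>1.2$. So two nodes are linked exactly when their vertices are equal or adjacent in $H$. The network has $n=(m+1)|V(H)|$ nodes and is built in polynomial time.

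Suppose $H$ has a dominating set of size at most $m$. Enlarge it to size $m$ and put one sink in each of its groups. Every node without a sink sends its own data to a sink in one hop, spending one unit of energy per unit of time. Thus $T\ge1$.

Suppose $H$ has no such set. Every layout meets at most $m$ groups, so some whole group contains no sink and has no link to one. In each unit of time, $n-m$ nodes transmit their own data, and the data of this group's $m+1$ nodes must be transmitted at least once more. In every epoch the nodes therefore spend energy at a total rate of at least

$$
(n-m)+(m+1)=n+1. \tag{2}
$$

Their reserves total $n$, so $T\le n/(n+1)<1$. ∎

*Remarks:* First, the copies cannot simply be left out, as they are in [1, Sec. V]. Take the 7-cycle on $0,\dots,6$, which is a unit disk graph, with $m=2$, unit parameters and $e^{\rm rx}\le1$. Two vertices dominate at most six, so there is no dominating set of size $m$. With sinks at 0 and 3, only node 5 needs a relay, and the total power is $6+e^{\rm rx}$. Using each of the seven rotations of this layout for time $1/(6+e^{\rm rx})$ costs every node exactly 1. The lifetime is $7/(6+e^{\rm rx})\ge1$.

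Second, the reduction is constructive. By (2), any feasible schedule of lifetime at least 1 contains a layout whose groups dominate $H$. Moreover, the positive case uses a single epoch and link rates at most 1, while the negative case bounds all schedules. The same proof therefore covers static sinks, epochs of equal length [1, Prop. 2], and any link capacities of at least 1.

Third, a relay also pays for reception, so the negative case gives $T\le n/(n+e^{\rm rx})$. If $e^{\rm rx}$ is part of the input, setting it to $\alpha n$ separates $T\ge1$ from $T<1/\alpha$. Unless P = NP, general MNL thus has no polynomial-time approximation within any constant $\alpha$. In particular, the constant ratio suggested in the remark after [1, Prop. 4] cannot then hold for all instances. That remark applies an algorithm for *metric* p-median to path prices that need not be symmetric. The proposition itself, which assumes an oracle, is proved next.

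## VI. DUALITY AND APPROXIMATION

Call a layout *admissible* if every node has a path to it. We assume that one exists, since otherwise $T=0$.

Give each node a weight $w_i\ge0$. The *price* of a path $(v_0,\dots,v_\ell)$ with $\ell\ge1$ is the weighted energy needed to send a unit of data along it:

$$
w_{v_0}e^{\rm tx}_{v_0}+\sum_{0<h<\ell}w_{v_h}\big(e^{\rm tx}_{v_h}+e^{\rm rx}\big).
$$

Let $d_w(i,L)$ be the least price of a path from $i$ to $L$, with $d_w(i,L)=0$ for $i\in L$. Put

$$
G(w)=\sum_iE_iw_i,\qquad \rho_L(w)=\sum_i\lambda_i\,d_w(i,L),\qquad \rho(w)=\min_{L\text{ admissible}}\rho_L(w).
$$

The statement in [1] also writes $e^{\rm rx}$ at the origin $v_0$, as a declared abuse of notation. We keep the exact price. The proof of Theorem 2 is the same if both the price and the energy use include that term.

### A. The Algorithm

Fix $0<\epsilon<1$ and $\alpha\ge1$. An *$\alpha$-oracle* takes $w$ and returns an admissible layout $L$ with $\rho_L(w)\le\alpha\rho(w)$.

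Start with $w_i=1/E_i$, and perform the following round $R=\lceil2\epsilon^{-2}n\ln n\rceil$ times.

1. Get $L$ from the oracle and route each node's data along a cheapest path to $L$. Let $p_i$ be the resulting power consumption of node $i$.
2. Record an epoch with this layout and routing, of duration $\tau=\min_{i:\,p_i>0}E_i/p_i$. It uses the fraction $z_i=\tau p_i/E_i\in[0,1]$ of node $i$'s reserve, and $z_i=1$ for some $i$.
3. Multiply each $w_i$ by $1+\epsilon z_i$.

Let $x_i$ be the sum of $z_i$ over all rounds, and let $M=\max_ix_i$. Divide all durations and flows by $M$. Node $i$ then spends $E_ix_i/M\le E_i$, so the schedule is feasible.

### B. The Min-Max Formula

**Theorem 2** ([1, Thm. 1 and Prop. 4]): *In the model of Section III, with at least one admissible layout,*

$$
T=\min_{w\ge0:\ \rho(w)>0}\frac{G(w)}{\rho(w)}. \tag{3}
$$

*Given an $\alpha$-oracle, the algorithm returns a feasible schedule of lifetime at least $(1-\epsilon)T/\alpha$.*

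*Proof:* The function $\rho$ is a minimum of finitely many linear forms, and it is positive when all weights are. So it has a positive maximum $1/\beta$ on the compact set $\{w\ge0:G(w)=1\}$. By homogeneity, the minimum in (3) exists and equals $\beta$, and $\rho(w)\le G(w)/\beta$ for all $w\ge0$.

In a feasible schedule, each unit of data pays at least the price of a cheapest path. Omitting epochs of zero length, we get

$$
\rho(w)\sum_kt_k\ \le\ \sum_kt_k\,\rho_{L_k}(w)\ \le\ \sum_iw_iu_i\ \le\ G(w). \tag{4}
$$

Hence $T\le\beta$.

Now run the algorithm. A round increases $G$ by

$$
\epsilon\sum_iE_iw_iz_i=\epsilon\tau\sum_iw_ip_i=\epsilon\tau\rho_L(w)\le\frac{\epsilon\alpha\tau}{\beta}\,G(w),
$$

so it multiplies $G$ by at most $\exp(\epsilon\alpha\tau/\beta)$. Initially $G=n$. Since $1+\epsilon z\ge(1+\epsilon)^z$ for $z\in[0,1]$, the final weights satisfy $E_iw_i\ge(1+\epsilon)^{x_i}$. Writing $D$ for the total duration before scaling, we obtain

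$$
(1+\epsilon)^M\le G(w)\le n\exp(\epsilon\alpha D/\beta).
$$

Each round adds at least 1 to $\sum_ix_i$, so $M\ge R/n$, and therefore $\ln n\le M\epsilon^2/2$. Taking logarithms and using $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$ gives

$$
\frac{\epsilon\alpha D}{\beta}\ge M\ln(1+\epsilon)-\ln n\ge M\epsilon(1-\epsilon).
$$

The returned lifetime is thus $D/M\ge(1-\epsilon)\beta/\alpha\ge(1-\epsilon)T/\alpha$.

Finally, exhaustive search is a 1-oracle. So $T\ge(1-\epsilon)\beta$ for every $\epsilon$, and $T=\beta$. ∎

*Remarks:* The proof is unchanged if schedules and the minimum defining $\rho$ are restricted to any nonempty family of admissible layouts. A family with one member gives the static formula quoted as [1, Thm. 2]. A reader who wants only (3) can also obtain it from linear programming duality, as [1] does. The argument above proves that duality and the algorithmic guarantee together.

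**Corollary 1** ([1, Prop. 3]): *For $m=1$, a feasible schedule of lifetime at least $(1-\epsilon)T$ can be found in $O(\epsilon^{-2}n|\Lambda|^3\log n)$ arithmetic operations.*

*Proof:* Give link $(a,b)$ the length $w_a(e_a^{\rm tx}+e^{\rm rx})$. The price of a nontrivial path from $i$ is its length minus $w_ie^{\rm rx}$. One Floyd–Warshall computation therefore gives cheapest paths between all pairs, and hence a 1-oracle, in $O(|\Lambda|^3)$ operations. This dominates the cost of a round. Apply Theorem 2. ∎

For $\Lambda=\mathcal V$ and fixed $\epsilon$, this matches the bound in [1]. It does not need the lower bound on the reserves assumed there.

### C. Moving Versus Staying

Say that reachability is *symmetric* if $j$ has a path to $i$ whenever $i$ has a path to $j$. This holds when links are bidirectional or the graph is strongly connected. The next proof uses the *substitution effect* identified in [1].

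**Proposition 1** (cf. [1, Prop. 5]): *Suppose that $\Lambda=\mathcal V$, reachability is symmetric, and an admissible layout exists. Then every feasible schedule with a single layout has lifetime less than $T$.*

*Proof:* Suppose that a schedule with the single layout $L$ attains $T$, and let $w$ attain (3). Then (4) holds with equality throughout. Hence $\rho_L(w)=\rho(w)$. Also $w_s=0$ for every $s\in L$, because $u_s=0<E_s$.

Some node has positive weight. It reaches some $s\in L$, so there is a path from $s$ to it. Let $j$ be the first node of positive weight on that path, so that $j\notin L$. Move the sink from $s$ to $j$, and call the new layout $L'$.

Every route ending at $s$, including the trivial route from $s$, continues to $j$ at no extra price. Removing cycles and stopping at the first sink cannot raise its price. So $L'$ is admissible and $d_w(i,L')\le d_w(i,L)$ for all $i$. But $d_w(j,L')=0<w_je_j^{\rm tx}\le d_w(j,L)$. Thus $\rho_{L'}(w)<\rho(w)$, a contradiction. ∎

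*Remarks:* The reachability hypothesis is not stated in [1], but some such hypothesis is necessary. With one sink, two nodes and the single link $(a,b)$, the only admissible layout is $\{b\}$, and moving gains nothing.

## VII. CONCLUSION

The NP-hardness of joint sink mobility and routing follows from a count of transmissions: $m$ sinks save $m$ of them, and an undominated group of $m+1$ nodes costs more. This covers identical nodes on unit disk graphs with unrestricted movement. For networks without link capacities, one potential calculation gives both the min-max formula and the oracle-based approximation guarantee.

Our inapproximability remark needs a large reception energy. It leaves open how well the lifetime can be approximated for identical nodes whose reception and transmission energies are comparable.
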